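# Ultraresilient oscillations in balanced scale-free neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The giant component of a scale-free network with degree exponent $2<\gamma\le3$ survives the random removal of almost all nodes. We ask whether a collective rhythm can do the same. We consider the cortical model of Holstein, Goltsev and Mendes with a fixed noise level, inhibition slower than excitation, and a small time step. Each neuron is retained with a small probability $p$. For $\gamma\ne5/2$, we prove that the degree-weighted activity oscillates for all small $p$ if and only if excitation and inhibition are balanced and $\gamma<5/2$. In that case the amplitude is of order $p^{(\gamma-2)/(5-2\gamma)}$, but the frequency does not vanish with $p$. The fraction of hubs whose removal stops the rhythm is of order $p^{(\gamma-1)/(5-2\gamma)}$. These results concern the stationary state of the stochastic dynamics on a typical large network, with no mean-field approximation. For $\gamma=5/2$, and for moderate damage, we prove a weaker statement about the rate equations.

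## I. INTRODUCTION

Scale-free networks are hard to break at random. If the degree distribution decays as $k^{-\gamma}$ with $2<\gamma\le3$, a giant component remains however small the surviving fraction $p$ of the nodes is, although removing the hubs destroys it [1,2]. For a neuronal network, connectivity is only a precondition for function. One would like to know whether collective dynamics can be equally robust.

Holstein, Goltsev and Mendes [3] studied damage in a model of noisy excitatory and inhibitory threshold neurons [4]. They simulated a network with $\gamma=2.5$ and removed neurons from one population at a time. The oscillations slowed down, and vanished after the loss of roughly 56% of the excitatory neurons, 25% of the inhibitory neurons, or a small number of hubs. Their rhythm, unlike the giant component, thus has a finite damage threshold. However, damage confined to one population also shifts the balance of excitation and inhibition. This leaves open whether a rhythm can be *ultraresilient*, that is, whether it can persist at a fixed noise level as $p\to0$.

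The closest earlier results are mean-field predictions for other models. Zhou and Lipowsky [5] found that relaxation under majority rules is governed by the moment $\langle k^{3/2}\rangle$ and changes its character at $\gamma=5/2$. The same moment sets the critical noise of the majority-vote model [6]. The exponent $5/2$ below has the same origin. Poggialini *et al.* [7] predict oscillations at every temperature for $\gamma\le3$ in an Ising model with a global feedback field. The robustness of networks of individual oscillators was studied in Ref. [8]. Exact descriptions of dynamics on sparse graphs, such as Refs. [9,10], concern time intervals that stay fixed as the network grows. For all-to-all coupling, collective rhythms have been derived rigorously by means of a Liénard equation [11].

Here we determine, for every $\gamma\neq5/2$, when the rhythm of the cortical model is ultraresilient. We find its limiting shape and, up to constant factors, the imbalance and the targeted attack that it tolerates. The results hold in the stationary state of a fixed network whose mean degree is arbitrarily small. The proofs, given in the appendices, use three known ideas: bounding chains [12], averaging over the independent inputs of an asymmetric network [13], and the comparison of exponentially small transition probabilities [14].

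## II. CORTICAL CIRCUIT MODEL

### A. Static model and damage

Population $b\in\{e,i\}$ has $N_b=g_bN$ neurons, where $g_e+g_i=1$. Let $\gamma>2$, $\lambda=1/(\gamma-1)$ and $\beta=\gamma-2$. In the static model [3,15], neuron $j$ of population $b$ has the weight $w_b(j)=j^{-\lambda}/\sum_{l\le N_b}l^{-\lambda}$. A link from neuron $(b',l)$ to a different neuron $(b,j)$ is present with probability $\min\{1,NKg_{b'}g_bw_{b'}(l)w_b(j)\}$, independently of all other links. As in the damage simulations of Ref. [3], $K$ is the same for all pairs of populations.

*Random damage* retains each neuron independently with probability $p$. A *targeted attack* removes, in addition, the neurons with $j\le q_bN_b$, where $0\le q_b\le1/2$. To a surviving neuron $v=(b,j)$ we assign a *mass* and an *expected degree*,

$$m_v=w_b(j)/p,\qquad k_v=pKN_bw_b(j).\tag{1}$$

A neuron $u$ of population $b'$ is then presynaptic to $v$ with probability $\min\{1,g_{b'}m_uk_v\}$. We write $m(S)$ for the mass of a set $S$, and $D_v(S)$ for the number of presynaptic neurons of $v$ in $S$.

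Define the probability measure

$$Q(dk)=\beta\kappa^\beta k^{-1-\beta}dk,\qquad k\ge\kappa\equiv(1-\lambda)pK.\tag{2}$$

Let $Q_b$ be its restriction to $k\le k_b^{\max}=\kappa q_b^{-\lambda}$. The attack removes the mass $\theta_b=q_b^{1-\lambda}$. Almost surely, $\sum_{v\in b}m_v\delta_{k_v}$ converges weakly to $Q_b$ as $N\to\infty$. Indeed, its mean is a Riemann sum, and Hoeffding's inequality applies because $\max m_v=O(N^{\lambda-1})$. We condition on the surviving set throughout. "With high probability" (w.h.p.) refers to the network, as $N\to\infty$ with all other parameters fixed.

### B. Rules of stochastic dynamics

A neuron is active ($\sigma_v=1$) or inactive ($\sigma_v=0$). If it has $n_e$ active excitatory and $n_i$ active inhibitory presynaptic neurons, its input is $n_e-Jn_i$. Let $h\in(0,1]$ be the time step, and put $h_e=h$ and $h_i=\alpha h$. At each step, each neuron of population $b$ independently receives one of three *marks*:

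1. With probability $h_bF$, noise makes it active.
2. With probability $h_b(1-F)$, it follows its input: it becomes active if the input is at least $\Omega$, and inactive otherwise.
3. With probability $1-h_b$, it keeps its state.

These are the rules behind the rate equations of Ref. [3], with $h_b=\tau(f_b+\mu_b)$ in the notation of that paper. Step $n$ corresponds to time $nh$. The fully active state can be reached from any state in one step. Hence each network has a unique stationary distribution, which is approached from every initial state.

We fix $g_e\in(0,1)$, $K>0$, $\gamma$, $\Omega>0$, $F\in(0,1)$ and $\alpha\in(0,1)$. The efficacy $J>0$ ranges over a fixed bounded interval. Constants denoted by $C$ depend only on these data. The *imbalance* is

$$\Delta=g_e-Jg_i.$$

Random damage does not change it. For example, the parameters $g_i=1/4$, $J=3$ of Ref. [16] give $\Delta=0$.

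### C. Rate equations

Let $x$ and $y$ be the masses of the active excitatory and inhibitory neurons. These are the weighted activities of Ref. [3]. Put

$$\psi(k;x,y)=\mathbb P(n_e-Jn_i\ge\Omega),$$

where $n_e$ and $n_i$ are independent Poisson variables with means $g_ekx$ and $g_iky$, and

$$H_b(x,y)=\int\big[F+(1-F)\psi(k;x,y)\big]\,Q_b(dk).$$

The rate equations are

$$\dot x=H_e(x,y)-x,\qquad\dot y=\alpha\,[H_i(x,y)-y].\tag{3}$$

Without an attack, $H_e=H_i\equiv H$. For $\gamma\le3$ there is then a unique steady state $x=y=\rho$, and $\rho\to F$ as $p\to0$ (Appendix A).

**Proposition 1.** *Let $2<\gamma\le5/2$, $\Delta=0$, $q_e=q_i=0$ and $0<p\le1$. No solution of Eqs. (3) that starts in $[0,1]^2$ away from $(\rho,\rho)$ converges. Along every such solution, $x-y$ changes sign infinitely often.*

The proof is in Appendix A. The theorems below concern the network itself and do not assume Eqs. (3).

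## III. RANDOM DAMAGE AND TARGETED ATTACKS

### A. The limiting rhythm

For $2<\gamma<5/2$, define

$$a=\kappa^{(\gamma-2)/(5-2\gamma)},\qquad s_v=a^2k_v,\qquad\mu(ds)=\beta s^{-1-\beta}ds.\tag{4}$$

Then $\kappa^\beta=a^{1-2\beta}$, and $Q(dk)=a\,\mu(ds)$ for $s=a^2k\ge a^2\kappa$.

The heuristic reason for this scale is as follows. In a balanced network, a difference $x-y=aZ$ gives a neuron of degree $k$ a mean input of order $kaZ$, while noise gives fluctuations of order $\sqrt k$. The neurons that sense the difference therefore have $k\gtrsim a^{-2}$. Their mass is of order $a$, just enough to produce the difference in the first place.

Let $\Phi$ be the standard normal distribution function and $\chi=\sqrt{g_eg_i/F}$. The response of these neurons turns out to be

$$G(Z)=(1-F)\int_0^\infty\Big[\Phi(\chi\sqrt s\,Z)-\tfrac12\Big]\mu(ds)=B\,\mathrm{sgn}(Z)\,|Z|^{2\beta},\tag{5}$$

$$B=\frac{1-F}{2\sqrt\pi}\Big(\frac{g_eg_i}{2F}\Big)^{\gamma-2}\,\Gamma\big(\tfrac52-\gamma\big).$$

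To evaluate the integral for $Z>0$, write the integrand as $\frac12\mathbb P(s>\mathcal N^2/(\chi Z)^2)$, with $\mathcal N$ standard normal, and integrate over $s$ first. We are led to the following system for $W=(X,Y)$:

$$\dot X=G(X-Y)-X,\qquad\dot Y=\alpha\,[G(X-Y)-Y].\tag{6}$$

**Proposition 2.** *For $2<\gamma<5/2$, Eqs. (6) have a nonconstant periodic solution $W^*(t)$ whose orbit attracts every solution that starts away from the origin. Its period depends only on $\gamma$ and $\alpha$.*

The proof is in Appendix B.

### B. Tolerance to damage

Let $W_n=(x_n-\rho,\,y_n-\rho)/a$ be the rescaled activities of the network at step $n$, and let $|\cdot|$ be the maximum norm.

**Theorem 1.** *Let $2<\gamma<5/2$ and $\varepsilon,T>0$. For every sufficiently small $h$ there are $p_0,\eta_0>0$ with the following property. Suppose that*

$$0<p<p_0,\qquad|\Delta|\le\eta_0a,\qquad q_e,q_i\le\eta_0\,p^{(\gamma-1)/(5-2\gamma)}.$$

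*Then there is $c>0$ such that, w.h.p., the stationary process on the network satisfies the following with probability at least $1-e^{-cN}$. For every $0\le n\le e^{cN}$ there is a phase $t_n$ such that*

$$\max_{0\le j\le T/h}\big|W_{n+j}-W^*(t_n+jh)\big|\le\varepsilon.$$

The proof is in Appendices C–E. The phase may drift, but the oscillation keeps its shape for an exponentially long time. Its amplitude is proportional to $p^{(\gamma-2)/(5-2\gamma)}$. Its frequency, to any prescribed accuracy, is that of $W^*$, and so is independent of $p$, $K$ and $\Omega$. For example, at $\gamma=9/4$ the amplitude is of order $p^{1/2}$, while the mean degree is only $pK$.

### C. Suppression of the oscillations

**Theorem 2.** *There are $\Lambda,p_0>0$ with the following property. Let $0<p<p_0$ and $h\in(0,1]$, and suppose that one of these conditions holds:*

*(a) $\gamma>5/2$;*

*(b) $\gamma<5/2$, $q_e=q_i=0$ and $|\Delta|\ge\Lambda a$;*

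*(c) $\gamma<5/2$, $\Delta=0$ and $\max(q_e,q_i)\ge\Lambda\,p^{(\gamma-1)/(5-2\gamma)}$.*

*Then the stationary activities concentrate at a constant $(x^*,y^*)$. Precisely, for every $\varepsilon>0$ there is $c>0$ such that, w.h.p., the stationary probability of $|(x,y)-(x^*,y^*)|>\varepsilon$ is at most $e^{-cN}$.*

The proof is in Appendix C. For a small time step, the two theorems have three consequences.

- For $\gamma\ne5/2$, fixed $J$ and no attack, the network oscillates for all small $p$ if and only if $\gamma<5/2$ and $\Delta=0$. For $5/2<\gamma\le3$ the giant component is ultraresilient, but the rhythm is not.
- For $\gamma<5/2$, a small imbalance restores a damage threshold, at $p$ of order $|\Delta|^{(5-2\gamma)/(\gamma-2)}$.
- For $\gamma<5/2$, $\Delta=0$ and small $p$, the critical fraction of attacked hubs is of order $p^{(\gamma-1)/(5-2\gamma)}$. The order is the same for excitatory hubs, inhibitory hubs, or both.

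## IV. CONCLUSION

A noisy neuronal network can keep a rhythm after losing almost all of its neurons. The relevant property of the degree distribution is the divergence of its moment of order $3/2$, rather than of its second moment, and the network must be balanced. Heavy random damage then weakens the rhythm without driving its frequency to zero.

The theorems concern the weighted activities at small $p$. The neurons that carry the rhythm number about $a^3p^2KN$, so the network must be very large when $p$ is small. For $\gamma=5/2$ and for moderate damage we have only Proposition 1. In particular, we do not derive the numerical thresholds of Ref. [3].

## APPENDIX A: THE RESPONSE FUNCTION

Put $x_0=F(1-2^{\lambda-1})/2$. Since $q_b\le1/2$, we have $2x_0\le H_b\le1$. By Brouwer's theorem, $(H_e,H_i)$ has a fixed point $(x^*,y^*)$.

**Lemma 1.** *On $[x_0,2]^2$, with $\omega=|g_ex-Jg_iy|$,*

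$$|\partial_x\psi|+|\partial_y\psi|\le C\min\{\sqrt k,\,1/\omega\}.$$

*Proof.* Differentiating the Poisson weights gives

$$\partial_x\psi=x^{-1}\,\mathrm{Cov}\big(n_e,\mathbf 1\{n_e-Jn_i\ge\Omega\}\big).\tag{A1}$$

Thus $|\partial_x\psi|\le C\sqrt{k\psi(1-\psi)}$, and likewise for $y$. If $k\omega\ge2\Omega$, Chebyshev's inequality gives $\psi(1-\psi)\le C/(k\omega^2)$. Otherwise $\sqrt k\le\sqrt{2\Omega/\omega}\le C/\omega$. ∎

For $\beta<1/2$ and $d,\delta>0$, direct integration gives

$$\int\min\{1,d\sqrt k\}\,Q(dk)\le Ca^{1-2\beta}d^{2\beta},\qquad\int_{a^2k\le\delta}\sqrt k\,Q(dk)\le C\delta^{1/2-\beta}.\tag{A2}$$

Without an attack, the identity $\psi(k;w,w)=\psi(kw;1,1)$ gives

$$H(w,w)=F+(1-F)\beta(\kappa w)^\beta\int_{\kappa w}^\infty\psi(k;1,1)\,k^{-1-\beta}dk.$$

This function is smooth for $w>0$. For $\beta\le1$, the ratio $H(w,w)/w$ is strictly decreasing, so the steady state $\rho$ is unique. Since $\psi\le\min\{1,g_ekx\}$, we have $\rho\to F$ as $p\to0$, uniformly in $J$.

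*Proof of Proposition 1.* Put $z=x-y$ and $u=(y-\alpha x)/(1-\alpha)$. Then

$$\dot u=\frac{\alpha z}{1-\alpha},\qquad\dot z=(1-\alpha)[H(x,y)-u]-(1+\alpha)z.$$

The function $\frac12z^2+\frac{(1-\alpha)^2}{\alpha}\int_\rho^u[w-H(w,w)]\,dw$ has a strict local minimum at the steady state. Its time derivative is

$$(1-\alpha)\,z\,[H(x,y)-H(u,u)]-(1+\alpha)z^2.\tag{A3}$$

Near the steady state, $H(y,y)-H(u,u)=O(|z|)$. We always have $\partial_x\psi\ge0$. By Eq. (A1) and the central limit theorem, there are $c,k_0>0$ such that $\partial_x\psi\ge c\sqrt k$ for $k_0\le k\le(x-y)^{-2}$. As $\int\sqrt k\,Q(dk)=\infty$, it follows that $[H(x,y)-H(y,y)]/z\to\infty$ as $z\to0$, uniformly near the steady state. Hence (A3) is nonnegative there, and a solution that starts elsewhere cannot converge to the steady state.

If $z$ eventually kept its sign, then $u$ would converge, $z$ would be integrable, and $z\to0$ because $\dot z$ is bounded. The solution would then converge to a steady state, which is impossible. ∎

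## APPENDIX B: THE LIMIT CYCLE

*Proof of Proposition 2.* With $Z=X-Y$ and $V=\alpha X-Y$, Eqs. (6) become the Liénard system

$$\dot Z=V-f(Z),\qquad\dot V=-\alpha Z,\qquad f(Z)=(1+\alpha)Z-(1-\alpha)G(Z).$$

The function $f$ is odd and has a single positive zero $Z_0$. It is negative on $(0,Z_0)$ and increasing on $(Z_0,\infty)$. Since $f$ is not Lipschitz at $0$, we go through the classical argument [17].

The energy $U=\alpha Z^2+V^2$ satisfies $\dot U=-2\alpha Zf(Z)$, which is nonnegative when $U\le\alpha Z_0^2$. Thus a nonzero solution never approaches the origin. It crosses the axis $Z=0$ transversally, and there $dV/dZ$ is Lipschitz in $V$. Nonzero solutions are therefore unique forward in time and depend continuously on their initial values. Since $G$ is sublinear, $|W|$ decreases at a rate at least $\alpha|W|/2$ when it is large. So all solutions enter a fixed bounded set and stay in it.

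No solution stays in $Z>0$ forever. Otherwise $V$ would converge, $Z$ would be integrable and tend to $0$, and the equation for $\dot Z$ would force $V\to0$. The orbit from $(0,v)$ with $v>0$ thus returns to the axis at a point $(0,-\Pi(v))$. The map $\Pi$ is continuous and increasing, and by symmetry its iterates give the successive crossings. The preceding paragraph shows that $\Pi(v)>v$ for small $v$ and $\Pi(v)<v$ for large $v$.

If the arc stays in $Z\le Z_0$, its energy gain $\Pi(v)^2-v^2$ is positive. Otherwise split it at $Z=Z_0$. Each of the two inner pieces contributes

$$\int_0^{Z_0}\frac{2\alpha Z\,|f(Z)|}{|V-f(Z)|}\,dZ,$$

and the outer piece contributes $-2\int f(Z)\,|dV|$. As $v$ increases, the arc moves outward and all three contributions strictly decrease. So $\Pi$ has exactly one fixed point, and all iterates converge to it monotonically. This gives an asymptotically stable cycle that attracts all nonzero solutions. It lies in $U\ge\alpha Z_0^2$.

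Finally, rescaling $W$ by $B^{1/(1-2\beta)}$ removes $B$ from Eqs. (6) without changing time. ∎

Let $\mathcal E$ be the Euler map of Eqs. (6) with step $h$, and let $O=\{U<\alpha Z_0^2/2\}$. Given $R$, an *$\eta$-orbit* is a finite or infinite sequence with $|W_n|\le R$ and $|W_{n+1}-\mathcal E(W_n)|\le\eta$.

**Lemma 2.** *Given $\varepsilon,T,R$, the following hold for every sufficiently small $h$.*

*(a) There is $n_1$ such that every $h^2$-orbit that starts outside $O$ is outside $O$ at all steps $n\ge n_1$. On each window of duration $T$ from step $n_1$ on, it is within $\varepsilon$ of a time shift of $W^*$.*

*(b) For each $r>0$ there are $\eta>0$ and $n_2\ge n_1$ such that every $\eta$-orbit with $|W_0|\ge r$ is outside $O$ at all steps $n\ge n_2$.*

*Proof.* (a) We may assume that $\varepsilon$ is smaller than the distance from the cycle to $O$. An asymptotically stable cycle attracts compact subsets of its basin uniformly. So there is $T_1\ge1$ such that each solution starting in $\{|W|\le R\}\setminus O$ is within $\varepsilon/2$ of a shift of $W^*$ on every window after time $T_1$. By the Arzelà–Ascoli theorem and uniqueness, for small $h$ every $h^2$-orbit from this set stays within $\varepsilon/2$ of the exact solution for a time $3T_1+T$. At step $n_1=\lceil T_1/h\rceil$ it is in the same set again, and we iterate.

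(b) One computes

$$U(\mathcal E(W))-U(W)=-2\alpha hZf(Z)+\alpha h^2\big[(V-f(Z))^2+\alpha Z^2\big].$$

This has a positive lower bound on $\overline O\cap\{U\ge U_0\}$ for each $U_0>0$. For small $\eta\le h^2$, an $\eta$-orbit with $|W_0|\ge r$ therefore leaves $O$ within a bounded number of steps. Then (a) applies. ∎

## APPENDIX C: BOUNDS VALID FOR ALL INITIAL STATES

### 1. Bounding chain

Choose a cutoff $\bar k$, and let $\bar\theta=Q(k>\bar k)$. Start with $\sigma_v^-=0$ and $\sigma_v^+=1$ for all $v$. Neurons with $k_v>\bar k$ keep these values forever. The other neurons use the marks of the true process. Noise sets both values to $1$. Following the input sets

$$\sigma_v^\pm=\mathbf 1\{n_e^\pm-Jn_i^\mp\ge\Omega\},\tag{C1}$$

where $n_b^\pm$ counts the presynaptic neurons of population $b$ with $\sigma^\pm=1$.

By induction, $\sigma^-(n)\le\sigma(n)\le\sigma^+(n)$ for every initial state. Starting the bounding chain $n_0$ steps in the past therefore bounds the stationary process. Let $x_n^\pm$ and $y_n^\pm$ be the weighted activities of $\sigma^\pm(n)$.

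### 2. A concentration inequality

Fix $n_0$ and $\hat k\ge\bar k$, and let $\mathcal V=\{v:k_v\le\hat k\}$. Divide the neurons into a fixed number of classes according to $k_v$. The *type* $\tau$ of a neuron consists of its population, its class, and its values $\sigma^\pm(n)$ for $n\le n_0$. Let $\nu(\tau)$ be the random total mass of type $\tau$, and let $g_\tau$ be the fraction $g_b$ of its population. Let $\mathbf D_v$ be the vector of presynaptic counts of $v$ by type, and $\xi_v$ the marks of $v$.

For a function $\varphi_v(\mathbf D_v,\xi_v)$, let $\langle\varphi_v\rangle_\nu$ be its mean when the counts are replaced by independent Poisson variables with means $g_\tau k_v\nu(\tau)$, independent of the marks.

**Lemma 3.** *For deterministic functions with $|\varphi_v|\le1$ and fixed $t>0$,*

$$\mathbb P\Big(\Big|\sum_{v\in\mathcal V}m_v\big[\varphi_v-\langle\varphi_v\rangle_\nu\big]\Big|>t\Big)\le\exp\Big(-\frac{t^2}{8\sum_{v\in\mathcal V}m_v^2}+o(N)\Big).$$

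*The probability is over both links and marks.*

*Proof.* The types outside $\mathcal V$ are deterministic. The type of $v\in\mathcal V$ is a deterministic function $\mathcal T_v(\mathbf D_v,\xi_v)$.

Fix an assignment $\boldsymbol\tau=(\tau_v)$ of types, with masses $\nu$, and compute the counts from this assignment. If $\boldsymbol\tau$ is the true assignment, then the event

$$\mathcal C_{\boldsymbol\tau}=\{\mathcal T_v(\mathbf D_v,\xi_v)=\tau_v\text{ for all }v\in\mathcal V\}$$

occurs. For a fixed assignment the pairs $(\mathbf D_v,\xi_v)$ are independent, because different neurons have different incoming links.

We compare their law with a Poisson law. Put $\epsilon_N=2\hat k\max_um_u=o(1)$. A link into $\mathcal V$ has a probability $\pi\le\epsilon_N/2$. Its Bernoulli law is pointwise at most $e^{\epsilon_N\pi}$ times the Poisson law of mean $(1+\epsilon_N)\pi$. Inserting a Poisson number of self-links costs at most a factor $e^{\epsilon_N}$ per neuron. Raising a Poisson mean by $d$ costs at most a factor $e^d$.

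Round each coordinate of $(1+\epsilon_N)\nu$ up to a multiple of $1/N$, and call the result $\nu'$. The joint law of the pairs is then pointwise at most $e^{o(N)}\tilde{\mathbb P}_{\nu'}$, where $\tilde{\mathbb P}_{\nu'}$ is the product law that defines $\langle\cdot\rangle_{\nu'}$. Also $\langle\varphi_v\rangle_\nu-\langle\varphi_v\rangle_{\nu'}=o(1)$. Both estimates are uniform in $\boldsymbol\tau$.

Let $\mathcal B_{\nu'}$ be the event $|\sum_{\mathcal V}m_v[\varphi_v-\langle\varphi_v\rangle_{\nu'}]|>t/2$. Viewed as conditions on the counts and marks, the events $\mathcal C_{\boldsymbol\tau}$ are disjoint. So the probability in the lemma is at most

$$e^{o(N)}\sum_{\boldsymbol\tau}\tilde{\mathbb P}_{\nu'(\boldsymbol\tau)}\big(\mathcal C_{\boldsymbol\tau}\cap\mathcal B_{\nu'(\boldsymbol\tau)}\big)\le e^{o(N)}\sum_{\nu'}\tilde{\mathbb P}_{\nu'}(\mathcal B_{\nu'}).$$

There are only polynomially many values of $\nu'$. Hoeffding's inequality completes the proof. ∎

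Since $\sum_{\mathcal V}m_v^2=O(1/N)$, the bound is exponentially small in $N$. It also applies to a fixed typical network. By Markov's inequality, an event of probability at most $e^{-2cN}$ has, w.h.p., conditional probability at most $e^{-cN}$ given the network.

### 3. Evolution of the bounds

Apply Lemma 3 with $t=\alpha h\bar\theta$ to

$$\varphi_v=\sigma_v^\pm(n+1)-(1-h_b)\sigma_v^\pm(n)\tag{C2}$$

for $v$ in population $b$ with $k_v\le\bar k$, and $\varphi_v=0$ otherwise. The mean of (C2) is $h_b[F+(1-F)\psi(k_v;x_n^\pm,y_n^\mp)]$. The neurons of each population above the cutoff have mass at most $\bar\theta+o(1)$. Hence, outside an event of exponentially small probability, for all $n<n_0$,

$$\begin{aligned}\big|x_{n+1}^\pm-(1-h_e)x_n^\pm-h_eH_e(x_n^\pm,y_n^\mp)\big|&\le3h_e\bar\theta,\\ \big|y_{n+1}^\pm-(1-h_i)y_n^\pm-h_iH_i(x_n^\pm,y_n^\mp)\big|&\le3h_i\bar\theta.\end{aligned}\tag{C3}$$

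Suppose that $\bar\theta\le x_0/6$. Since $H_b\ge2x_0$, all four activities lie in $[x_0,2]$ after a bounded number of steps. Let $d_n$ be the largest of $|x_n^\pm-x^*|$ and $|y_n^\pm-y^*|$. Suppose that, at the points visited,

$$\big|(H_e,H_i)(x,y)-(x^*,y^*)\big|\le\tfrac12\big|(x,y)-(x^*,y^*)\big|+A.\tag{C4}$$

With $d_\infty=2A+6\bar\theta$, Eqs. (C3) then give

$$d_{n+1}-d_\infty\le(1-\alpha h/2)\,(d_n-d_\infty)_+.\tag{C5}$$

For $\gamma<5/2$, Lemma 1 and Eq. (A2) bound the left side of (C4) by $Ca^{1-2\beta}d^{2\beta}$, where $d=|(x,y)-(x^*,y^*)|$. By Young's inequality, (C4) holds on $[x_0,2]^2$ with $A=Ca$. Thus, for small $p$ and $\bar\theta\le a$, Eqs. (C3) imply

$$d_n\le Ra\qquad(n_*\le n\le n_0).\tag{C6}$$

Here $R$ depends only on the data fixed in Sec. II B, and not on $p$ or $h$. The step $n_*$ does not depend on $N$ or $n_0$. If $\theta_e,\theta_i\le a$, then $|H_b-H|\le a$, so (C6) also holds with $(\rho,\rho)$ in place of $(x^*,y^*)$.

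### 4. Proof of Theorem 2

We show that, for both $b$,

$$|\partial_xH_b|+|\partial_yH_b|\le\tfrac12\tag{C7}$$

on a square that contains $(x^*,y^*)$ and eventually contains the bounds. Then (C4) holds with $A=0$, and (C5) gives $d_{n_0}\le7\bar\theta$ for large $n_0$. Taking $\bar\theta<\varepsilon/7$ sufficiently small proves the theorem.

(a) On $[x_0,2]^2$, the left side of (C7) is at most $C\int\sqrt k\,Q(dk)\le C\sqrt\kappa$. This is small for small $p$.

In the other two cases we use the square of radius $Ra$ about $(x^*,y^*)$, given by (C6). By Lemma 1 and Eq. (A2), the left side of (C7) is at most

$$C\min\big\{(a/\omega)^{1-2\beta},\ (a^2k_b^{\max})^{1/2-\beta}\big\}.$$

(b) Here $x^*=y^*=\rho\ge F$, so $\omega\ge(F\Lambda-CR)a$ on the square. The first bound is small for large $\Lambda$.

(c) Here $\max_b\theta_b\ge\Lambda'a$, where $\Lambda'$ is a constant multiple of $\Lambda^{1-\lambda}$. If both $\theta_b\ge\Lambda'a/2$, then $a^2k_b^{\max}=(a/\theta_b)^{1/\beta}$ is small for large $\Lambda$, and the second bound applies. Otherwise $|\theta_e-\theta_i|\ge\Lambda'a/2$. The functions $H_e$ and $H_i$ have the same integrand, which is at least $F$, so $|x^*-y^*|\ge F|\theta_e-\theta_i|$. Hence $\omega\ge g_e(F\Lambda'/2-2R)a$ on the square, and the first bound applies. ∎

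## APPENDIX D: RESPONSE OF THE NETWORK ON THE SCALE OF THE OSCILLATIONS

From now on $\gamma<5/2$ and $\bar k=a^{-2}$, so that $\bar\theta=a$. The bounds (C6) leave a mass of order $a$ undetermined. We show that the response of the network is nevertheless given by $G$, however this mass is arranged.

Put $M=a^3p^2KN$, so that $m_v=as_v/(g_bM)$. For fixed $\delta,L>0$ and large $N$,

$$\#\{v:s_v>\delta\}\le2M\delta^{-1-\beta},\qquad\sum_{s_v\le L}m_v^2\le CL^{1-\beta}a^2/M.\tag{D1}$$

For a configuration $\sigma$, put $W=(x-\rho,y-\rho)/a$ and $Z=(x-y)/a$. Let $\Theta_b(\ell)$ be the mass of the neurons of population $b$ with $s_v>\ell$ whose input is at least $\Omega$. We call $\sigma$ *$(\eta,\ell)$-regular* if $|W|\le R$ and

$$\big|F+(1-F)\Theta_b(0)-\rho-aG(Z)\big|\le\eta a\quad(b=e,i),\tag{D2}$$

$$\Theta_e(\ell)\le a\int_\ell^\infty\Phi(\chi\sqrt s\,Z)\,\mu(ds)+\eta a.\tag{D3}$$

**Lemma 4.** *Given $h$, $\eta>0$ and $\ell\ge1$, there are $c,\eta_1,p_1>0$ with the following property. Let $p<p_1$ and $|\Delta|,\theta_e,\theta_i\le\eta_1a$. Then there is $n_0$ such that, w.h.p., with probability at least $1-e^{-cM}$ over the marks, every configuration between $\sigma^-(n_0)$ and $\sigma^+(n_0)$ is $(\eta,\ell)$-regular.*

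It is essential below that $c$ does not depend on $p$.

*Proof.* We choose first a small $\delta<1$ and a large $L>\ell$, then a small $\zeta$, then $\eta_1$, and finally $p_1$. Call a neuron *light* if $s_v\le\delta$, *middle* if $\delta<s_v\le L$, and *heavy* otherwise. These are the classes in Lemma 3, and $\hat k=L/a^2$. For $\eta_1<L^{-\beta}$, the attack affects only heavy neurons.

We apply Lemma 3 with $t=\zeta a$ a number of times that does not depend on $N$. By (D1), all these estimates, together with (C3), hold outside an event of probability $e^{-2cM}$, where $c$ is independent of $p$. We work on the complement of this event. Equation (C6) gives $|W|\le R$.

*Step 1: light neurons.* The indicator that the input of $v$ reaches $\Omega$ lies between the two indicators (C1). Apply Lemma 3 to these, and then use Lemma 1, (C6) and (A2). The mass of the light neurons of population $b$ whose input reaches $\Omega$ is

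$$\int_{a^2k\le\delta}\psi(k;\rho,\rho)\,Q(dk)+a\,O(\delta^{1/2-\beta}+\zeta).\tag{D4}$$

Let $u_n$ be the mass of the light neurons of population $b$ with $\sigma_v^+(n)\ne\sigma_v^-(n)$. The same estimates, applied to (C2) on the light neurons, give

$$u_{n+1}\le(1-h_b)u_n+Ch_b\delta^{1/2-\beta}a+3\zeta a\qquad(n_*\le n<n_0).$$

For $\zeta\le\alpha h\delta^{1/2-\beta}$ and large $n_0$, it follows that

$$u_{n_0}\le C\delta^{1/2-\beta}a.\tag{D5}$$

*Step 2: inputs from an arbitrary set of hubs.* Let $S$ be a set of middle or heavy neurons of population $b$. Call a middle neuron $v$ *exceptional for $S$* if

$$|D_v(S)-g_bk_vm(S)|>\zeta/a.$$

The count $D_v(S)$ is a sum of independent indicators. Its mean is $g_bk_vm(S)+o(1)\le3L\delta^{-\beta}/a$. By Bernstein's inequality, $v$ is exceptional with probability at most $2e^{-c_1/a}$, independently for different $v$.

A set of middle neurons of mass at least $\zeta a$ has at least $c_2M$ elements. By (D1), there are at most $e^{c_3M}$ choices of this set together with $S$. The constants $c_1,c_2,c_3$ do not depend on $p$. For small $p$,

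$$e^{c_3M}\big(2e^{-c_1/a}\big)^{c_2M}\to0\qquad(N\to\infty).$$

So w.h.p., for every $S$ simultaneously, the exceptional neurons have mass at most $\zeta a$.

*Step 3: middle neurons.* At step $n_0$, let $A_b^-$ be the set of neurons of population $b$ with $\sigma^-=1$. Obtain $A_b^+$ by adding the light neurons of population $b$ with $\sigma^+=1$. Both sets are unions of types.

Let $\sigma$ be any configuration between the bounds. Let $S_b$ be the set of its active middle or heavy neurons of population $b$ outside $A_b^-$. The active set of population $b$ lies between the disjoint unions $A_b^-\cup S_b$ and $A_b^+\cup S_b$.

A middle neuron satisfies $1/a\le ak_v/\delta$. If it is exceptional for neither $S_e$ nor $S_i$, its input is therefore at most

$$I_v(r)=D_v(A_e^+)-JD_v(A_i^-)+ark_v.$$

Here $r\in\zeta\mathbb Z$ is independent of $v$, and $ar$ exceeds $g_em(S_e)-Jg_im(S_i)$ by at most $C\zeta a/\delta$. Only boundedly many values of $r$ can occur. For each of them we apply Lemma 3 to $\mathbf 1\{I_v(r)\ge\Omega\}$ on the middle neurons of each population.

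Under the Poisson law, (D5) and the identity $g_ex-Jg_iy=g_eaZ+\Delta y$ show that $I_v(r)$ has mean $g_eak_v(Z+\epsilon)$, where

$$|\epsilon|\le\bar\epsilon\equiv C(\delta^{1/2-\beta}+\zeta/\delta+\eta_1).$$

Its variance, divided by $k_v$, tends to $Fg_e/g_i$ as $p\to0$. Also $k_v\ge\delta/a^2\to\infty$. By the Berry–Esseen theorem,

$$\big\langle\mathbf 1\{I_v(r)\ge\Omega\}\big\rangle_\nu=\Phi\big(\chi\sqrt{s_v}\,(Z+\epsilon)\big)+o_p(1),$$

where $o_p(1)$ tends to zero with $p$, uniformly in $v$ and $\sigma$. Replacing $Z+\epsilon$ by $Z$ changes the integral of the first term against $\mu$ by at most $C\bar\epsilon^{\,2\beta}$.

Exchanging $A^+$ with $A^-$ and rounding $r$ downward gives the matching lower bound. Hence the mass of the middle neurons of population $b$ whose input reaches $\Omega$ is

$$a\Big[\int_\delta^L\Phi(\chi\sqrt s\,Z)\,\mu(ds)+O(\bar\epsilon^{\,2\beta}+\zeta)+o_p(1)\Big].\tag{D6}$$

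The same argument applies to the range $\ell<s_v\le L$.

*Step 4: summation.* The heavy neurons have mass $O(aL^{-\beta})$. Together with (D6) for the range $(\ell,L]$, this gives (D3). The same normal approximation gives

$$\int_{a^2k>\delta}\psi(k;\rho,\rho)\,Q(dk)=a\Big[\tfrac12\int_\delta^L\mu(ds)+O(\eta_1^{2\beta}+L^{-\beta})+o_p(1)\Big].$$

Add (D4), (D6) and the contribution of the heavy neurons, and subtract $\int\psi(k;\rho,\rho)\,Q(dk)=(\rho-F)/(1-F)$. The main term is $a\int_\delta^L[\Phi(\chi\sqrt s\,Z)-\frac12]\,\mu(ds)$. Extending the integral to $(0,\infty)$ costs $a\,O(\delta^{1/2-\beta}+L^{-\beta})$. With the parameters chosen in the stated order, the total error is below $\eta a$. This proves (D2). Markov's inequality, as after Lemma 3, gives the statement for a typical network. ∎

## APPENDIX E: PROOF OF THEOREM 1

Take $R$ from (C6), and fix $h$ as in Lemma 2. The hypotheses of the theorem give $\theta_b\le C\eta_0^{1-\lambda}a$. We use Lemma 4 twice, and take $p_0$ and $\eta_0$ small enough for both uses. All probabilities refer to the stationary process on a typical network, with $N$ large.

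### 1. One step of the dynamics

Given $\sigma(n)$, the new states are independent, and

$$\mathbb E[x_{n+1}\mid\sigma(n)]=(1-h)x_n+h\big[F(1-\theta_e+o(1))+(1-F)\Theta_e(0)\big].$$

The analogous formula holds for $y$. For a regular configuration, (D2) shows that the conditional mean of $W_{n+1}$ is as close to $\mathcal E(W_n)$ as we wish.

The neurons with $s_v>L$ contribute at most $2L^{-\beta}$ to the fluctuation of $W_{n+1}$. For the remaining neurons we use Hoeffding's inequality and (D1). Thus, for any $\eta>0$ and $\ell\ge1$, Lemma 4 gives

$$\mathbb P\big(\sigma(n)\text{ is not }(\eta,\ell)\text{-regular, or }|W_{n+1}-\mathcal E(W_n)|>\eta\big)\le e^{-c(\eta,\ell)M},\tag{E1}$$

provided $p_0$ and $\eta_0$ are small enough. The constant $c(\eta,\ell)>0$ does not depend on $p$.

The bounding chain ignores the marks of neurons with $s_v>1$. Therefore (E1) remains valid for $n\ge1$ if we condition on any choice of those marks at step $0$.

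### 2. The stationary state avoids the origin

Put $c'=c(h^2,1)$. By stationarity, Lemma 2(a) and (E1), for every $n\ge n_1$,

$$\mathbb P(W_0\in O,\ W_n\notin O)=\mathbb P(W_0\notin O,\ W_n\in O)\le ne^{-c'M}.\tag{E2}$$

We now show that leaving $O$ is much easier than entering it, so that $O$ itself must be unlikely.

Let $\mathcal H$ be the set of excitatory neurons with $s_v>\ell$. Consider two events at step $0$: all of $\mathcal H$ receives the noise mark, or all of $\mathcal H$ follows its input. Both are independent of $\sigma(0)$. By (D1), we can fix $\ell\ge1$, independently of $p$, so large that each has probability at least $e^{-c'M/2}$. For small $\eta_0$ we have $m(\mathcal H)\ge0.9\,a\ell^{-\beta}$.

Choose $r<0.1\,\ell^{-\beta}$ so small that $|W|<r$ implies both $W\in O$ and

$$\int_\ell^\infty\Phi(\chi\sqrt s\,Z)\,\mu(ds)\le0.6\,\ell^{-\beta}.$$

This is possible because the integral equals $\ell^{-\beta}/2$ at $Z=0$. Take $\eta\le0.1\,\ell^{-\beta}$ and $n_2$ from Lemma 2(b). Put $n=n_2+1$ and $c''=c(\eta,\ell)$.

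If $|W_0|\ge r$, Lemma 2(b) applies directly. With (E1) and (E2), it gives

$$\mathbb P(W_0\in O,\ |W_0|\ge r)\le ne^{-c'M}+ne^{-c''M}.\tag{E3}$$

Suppose instead that $|W_0|<r$ and that $\sigma(0)$ is $(\eta,\ell)$-regular. Under the first event, the active mass in $\mathcal H$ becomes at least $0.9\,a\ell^{-\beta}$. Under the second, by (D3), it becomes at most $0.7\,a\ell^{-\beta}$. With all other marks the same, the two resulting values of $W_1$ differ by at least $0.2\,\ell^{-\beta}>2r$. So at least one of them satisfies $|W_1|\ge r$.

Conditionally on either event, $W_1,\dots,W_n$ is an $\eta$-orbit, except with probability $ne^{-c''M}$. Lemma 2(b) therefore gives

$$\mathbb P(W_0\in O,\ W_n\notin O)\ge e^{-c'M/2}\big[\mathbb P(|W_0|<r)-(2n+1)e^{-c''M}\big].$$

Combining this with (E2) and (E3), we obtain

$$\mathbb P(W_0\in O)\le2ne^{-c'M/2}+(3n+1)e^{-c''M}.\tag{E4}$$

### 3. Persistence

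The number $M$ is proportional to $N$. For small $c>0$, (E4), (E1) and a union bound show that the following holds with probability at least $1-e^{-cN}$: the point $W_{-n_1}$ lies outside $O$, and the sequence $W_j$ for $-n_1\le j\le e^{cN}+T/h$ is an $h^2$-orbit. Lemma 2(a) gives the conclusion of Theorem 1. ∎
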